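# CIMMINO'S REFLECTIONS FOR INTEGRAL EQUATIONS OF THE FIRST KIND WITH HÖLDER KERNELS: A CRITERION FOR ALMOST SURE WEAK CONVERGENCE AND A GAUSSIAN LIMIT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $n$th Cimmino iterate for a Fredholm equation of the first kind is the mean of a point that has been reflected in $n$ independent random hyperplanes. The point itself is studied here, for solvable equations with a nondegenerate kernel whose rows are nonzero and Hölder continuous in $L_2$. When started away from the solutions, it converges weakly to a solution with probability one if and only if the $d$th root of the $L_2$-distance from the kernel to the kernels of rank $d$ tends to one.

When the Hölder exponent is at least $1/2$ and the effective dimension varies regularly, the mean square residual is determined asymptotically, and the rescaled residual is shown to converge in distribution to the image of white noise under the integral operator.

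## 1. Introduction.

In Cimmino's method [6] the current approximation is reflected in every hyperplane of a linear system and is then replaced by the centroid of its images. Kammerer and Nashed [10] carried the method over to the equation

$$(1.1)\qquad (\mathcal Kx)(s)=\int_0^1K(s,t)x(t)\,dt=y(s),$$

giving the hyperplane with index $s$ the mass density $\int K(s,t)^2dt$. Since reflections are affine, the taking of centroids can be postponed. The $n$th iterate is thus the centroid of a cloud formed by all $n$-fold images of the initial point $x_0$. A particle $X_n$ of this cloud arises from $n$ reflections drawn independently from the mass distribution.

If (1.1) is solvable, the cloud stays on a fixed sphere about the solution $\hat x$ nearest to $x_0$. In finite dimension a particle therefore cannot converge to $\hat x$, and the method of random reflections for matrices relies on averaging [16]. A sphere in $L_2$, however, is not weakly closed. We ask for which kernels almost every particle converges weakly to $\hat x$, and what shape the cloud assumes.

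The purpose of this paper is to answer these questions for nondegenerate kernels whose rows are nonzero and Hölder continuous in $L_2$. Let $\lambda_j$ be the squared singular values of $\mathcal K$, normalized to have sum one. Theorem 5.2 shows that, for $x_0\ne\hat x$, almost sure weak convergence is equivalent to

$$\Big(\sum_{j>d}\lambda_j\Big)^{1/d}\longrightarrow1 .$$

It therefore holds when the singular values decay like a power, and fails for analytic kernels. For the backward heat equation on the circle, almost every particle even returns arbitrarily close to $x_0$ in norm.

For the second question we assume also that the Hölder exponent is at least $1/2$ and that $D(n)=\sum_j4n\lambda_j/(1+4n\lambda_j)$ varies regularly with index $\alpha$. Theorem 4.1 shows that $\sqrt{\Gamma(1-\alpha)D(n)}\,(X_n-\hat x)$, tested on the range of $\mathcal K^*$, converges in distribution to $\|x_0-\hat x\|$ times white noise. Thus the limit law depends on the initial error only through its norm. Neither theorem requires any smoothness of the solution.

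The rows of a Volterra kernel cannot be both continuous and nonzero at the initial endpoint. Of our theorems, only the recurrence result, Theorem 5.1, applies to such kernels.

## 2. The Reflection Process and an Associated Martingale.

Throughout, $K\in L_2([0,1]^2)$ is real and nondegenerate, that is, the range $R(\mathcal K)$ is infinite dimensional. Put

$$K_s=K(s,\cdot),\qquad \beta=\int_0^1\|K_s\|^2ds,\qquad d\mu=\beta^{-1}\|K_s\|^2ds .$$

**Definition 2.1.** Let $s_1,s_2,\dots$ be independent with law $\mu$. The *reflection process* is given by $X_0=x_0$ and

$$X_n=X_{n-1}+2\,\frac{y(s_n)-\langle K_{s_n},X_{n-1}\rangle}{\|K_{s_n}\|^2}\,K_{s_n}.$$

The means $\mathbb EX_n$ are the iterates (4.3) of [10]. On $H=N(\mathcal K)^\perp$ define

$$a_s=K_s/\|K_s\|,\quad P_s=a_s\otimes a_s,\quad R_s=I-2P_s,\quad \Pi_n=R_{s_n}\cdots R_{s_1},$$

$$S=\int P_s\,d\mu=\beta^{-1}\mathcal K^*\mathcal K,\qquad T=I-2S .$$

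The eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots>0$ of $S$ have sum one, so $\|T\|\le1$ and $T^n\to0$ strongly. Let $\phi_j$ be corresponding orthonormal eigenfunctions, and let $H_0$ be the set of their finite linear combinations. The *effective dimension*

$$D(n)=\sum_j\frac{4n\lambda_j}{1+4n\lambda_j}$$

increases to infinity with $n$.

For $y\in R(\mathcal K)\oplus R(\mathcal K)^\perp$, let $\hat x$ be the least squares solution nearest to $x_0$, and put $u=x_0-\hat x\in H$ and $e_n=\Pi_nu$. If $y\in R(\mathcal K)$, then $X_n-\hat x=e_n$. Reversing the order of the reflections shows that

$$(2.1)\qquad \Pi_n^*\ \text{has the same law as}\ \Pi_n .$$

Fix $w\in H$ and $m\ge1$. In sums over $0\le k<m$ we write $j=m-1-k$. The sequence $\langle T^{m-k}w,e_k\rangle$ is a martingale, and so

$$(2.2)\qquad \langle w,e_m\rangle=\langle w,T^mu\rangle+\sum_{k<m}\xi_k,\qquad \xi_k=-2\langle T^jw,(P_{s_{k+1}}-S)e_k\rangle .$$

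The sum of the conditional variances of the $\xi_k$ is $V-V'$, where

$$V=\sum_{k<m}\langle e_k,B_je_k\rangle,\qquad B_j=4\int\langle a_s,T^jw\rangle^2P_s\,d\mu,\qquad V'=4\sum_{k<m}\langle ST^jw,e_k\rangle^2 .$$

The numbers $b_j=\operatorname{tr}B_j=4\langle w,ST^{2j}w\rangle$ are nonincreasing, and

$$(2.3)\qquad \sum_{j\ge0}b_j=\langle w,(I-S)^{-1}w\rangle\le C\|w\|^2,\qquad b_j\le\frac{C\|w\|^2}{j+1}.$$

Unless otherwise stated, positive constants $C,c$ do not depend on vectors or on time indices. We write $|Z|_p=(\mathbb E|Z|^p)^{1/p}$.

We recall three facts about martingale differences $\xi_k$ whose conditional variances have sum $\Sigma$.

(i) Rosenthal's inequality [9, Theorem 2.12]: for $p\ge2$, $\mathbb E|\sum\xi_k|^p\le C_p(\mathbb E\Sigma^{p/2}+\sum\mathbb E|\xi_k|^p)$.

(ii) Freedman's inequality [8]: if $|\xi_k|\le b$, then $\mathbb P(|\sum\xi_k|\ge x,\ \Sigma\le v)\le2\exp(-x^2/(2v+2bx))$.

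(iii) The central limit theorem [3, Theorem 35.12]: if, in a triangular array, $\Sigma\to1$ in probability and $\sum\mathbb E\xi_k^4\to0$, then $\sum\xi_k$ is asymptotically standard normal.

**Definition 2.2.** The kernel satisfies *condition* $(H_\gamma)$, where $0<\gamma\le1$, if $K_s\ne0$ and $\|K_s-K_t\|\le C|s-t|^\gamma$ for all $s,t\in[0,1]$. We then put $\theta=2\gamma/(2\gamma+1)$.

Under $(H_\gamma)$ the map $s\mapsto a_s$ is Hölder continuous with exponent $\gamma$, and the density of $\mu$ is bounded away from zero. For a bounded symmetric operator $G$ put

$$\varphi_G(s)=\langle a_s,Ga_s\rangle,\quad r_G(s)=Ga_s-\varphi_G(s)a_s,\quad c_G=\int\varphi_G\,d\mu,\quad \mathcal E(G)=4\int\|r_G\|^2d\mu .$$

**Proposition 2.1.** *Assume $(H_\gamma)$. Then*

*(a) $\|T^ja_s\|^2\le C(j+1)^{-\theta}$. For $n\ge1$, $\langle a_s,(I+4nS)^{-1}a_s\rangle\le Cn^{-\theta}$ and $D(n)\le Cn^{1-\theta}$.*

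*(b) $\int(\varphi_G-c_G)^2d\mu\le\int\|(G-c_GI)a_s\|^2d\mu\le C\mathcal E(G)$.*

**Proof.** (a) Let $\|w\|=1$, $f(s)=\langle a_s,T^jw\rangle$ and $M=\max|f|\le1$. Then $|f|\ge M/2$ on an interval of length $cM^{1/\gamma}$. Hence $M^{2+1/\gamma}\le Cb_j\le C/(j+1)$, which is the first estimate. Summing a geometric series gives, for integers $n\ge1$,

$$(2.4)\qquad (I+4nS)^{-1}\le\frac1n\sum_{k<n}T^{2k}.$$

This yields the second estimate, which extends to real $n$ by monotonicity. The third follows on integrating the second against $4n\,d\mu$.

(b) The symmetry of $G$ gives

$$(\varphi_G(s)-\varphi_G(t))\langle a_s,a_t\rangle=\langle a_s,r_G(t)\rangle-\langle a_t,r_G(s)\rangle .$$

Divide $[0,1]$ into finitely many closed intervals so that $\langle a_s,a_t\rangle\ge1/2$ whenever $s,t$ lie in the same or adjacent intervals. In the $i$th interval choose $t_i$ minimizing $\|r_G\|$. Then $\|r_G(t_i)\|^2\le C\mathcal E(G)$, and

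$$|\varphi_G(s)-\varphi_G(t_1)|\le2\|r_G(s)\|+4\sum_i\|r_G(t_i)\| .$$

The variance of $\varphi_G$ is therefore at most $C\mathcal E(G)$. Finally, $\|(G-c_GI)a_s\|^2=\|r_G(s)\|^2+(\varphi_G(s)-c_G)^2$. ∎

## 3. Second Moments and the Effective Dimension.

Condition $(H_\gamma)$ is assumed in this section and the next. On the symmetric Hilbert–Schmidt operators, with $\langle B,G\rangle=\operatorname{tr}BG$, the map $\Phi G=\int R_sGR_s\,d\mu$ is a self-adjoint contraction, and $\mathbb E\,e_n\otimes e_n=\Phi^n(u\otimes u)$. A direct computation gives

$$(3.1)\qquad R_sGR_s-G=-2\big(a_s\otimes r_G(s)+r_G(s)\otimes a_s\big),\qquad \langle G,(I-\Phi)G\rangle=\mathcal E(G).$$

**Proposition 3.1.** *The spectrum of $\Phi$ lies in $[-1+c,1]$ for some $c>0$.*

**Proof.** In the basis $\phi_j$,

$$\tfrac14\mathcal E(G)\le\operatorname{tr}SG^2-c_G^2=\sum_{i\ne j}\frac{\lambda_i+\lambda_j}2G_{ij}^2+\sum_{i<j}\lambda_i\lambda_j(G_{ii}-G_{jj})^2 .$$

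The coefficients in the first sum are at most $(\lambda_1+\lambda_2)/2<1/2$. The second sum is at most $2\sum\lambda_i(1-\lambda_i)G_{ii}^2\le\frac12\sum G_{ii}^2$. Equality requires $G_{ii}=-G_{jj}$ for all $i\ne j$, which forces the diagonal to vanish. As a quadratic form in the diagonal, the second sum is compact, so it attains its norm, and this norm is less than $1/2$. Hence $\mathcal E(G)\le(2-c)\|G\|_{HS}^2$. ∎

For real $n\ge1$ introduce the norm

$$\|B\|_n^2=\langle B,(I+n(I-\Phi))^{-1}B\rangle=\sup_{G\ne0}\frac{\langle B,G\rangle^2}{\|G\|_{HS}^2+n\mathcal E(G)} .$$

Proposition 3.1 and the spectral theorem give, for integers $n\ge1$,

$$(3.2)\qquad |\langle B,\Phi^nB'\rangle|\le C\|B\|_n\|B'\|_n,\quad \mathcal E(\Phi^nB)\le\frac Cn\|B\|_n^2,\quad \sum_{k\ge0}\mathcal E(\Phi^kB)\le C\|B\|_{HS}^2 .$$

**Proposition 3.2.** *(a) $\|S\|_n^2\sim1/D(n)$ as $n\to\infty$.*

*(b) $\big\|u\otimes u-\|u\|^2S\big\|_n^2\le C\|u\|^2\langle u,(I+4nS)^{-1}u\rangle$ for all $u\in H$.*

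**Proof.** (a) Let $F=4nS(I+4nS)^{-1}$ and $\psi=1-\varphi_F$. Then $0\le\psi\le Cn^{-\theta}$ and $4n\int\psi\,d\mu=D(n)$. Since $(I-\Phi)F=4SF-4\int\varphi_FP_s\,d\mu$, we have

$$B:=F+n(I-\Phi)F=4n\int\psi(s)P_s\,d\mu .$$

Therefore $\|B\|_n^2=\langle B,F\rangle=4n\int\psi(1-\psi)\,d\mu\sim D(n)$. By Proposition 2.1(b),

$$\langle B-D(n)S,G\rangle^2=\Big(4n\int\psi\,(\varphi_G-c_G)\,d\mu\Big)^2\le Cn^{-\theta}D(n)\cdot n\mathcal E(G).$$

Thus $\|B-D(n)S\|_n^2=o(D(n))$, and (a) follows from the triangle inequality.

(b) With $G'=G-c_GI$ we have $\langle u\otimes u-\|u\|^2S,G\rangle=\langle u,G'u\rangle$ and

$$\|G'u\|^2\le\|G'(I+4nS)G'\|\,\langle u,(I+4nS)^{-1}u\rangle .$$

The operator norm here is at most $4\|G\|^2+4n\operatorname{tr}G'SG'$. By Proposition 2.1(b) this is at most $C(\|G\|_{HS}^2+n\mathcal E(G))$. ∎

**Definition 3.1.** A *gauge of index* $\alpha\in[0,1)$ is a positive nonincreasing sequence $g_0,g_1,\dots$ which tends to zero, varies regularly with index $-\alpha$, and satisfies $1/D(n)+n^{-\theta}=O(g_n)$. Given a gauge, we put

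$$[u]=\sup_{n\ge0}\|T^nu\|/\sqrt{g_n}.$$

Constants may depend on the gauge. Clearly $\|u\|\le C[u]$ and $[T^ja_s]\le C$, and $[u]<\infty$ for $u\in H_0$.

If $f_n$ is positive, nonincreasing and regularly varying with index in $(-1,0]$, then $\sum_{k<m}f_k\le Cmf_m$ by Karamata's theorem [4, Proposition 1.5.8]. Splitting at $k=m/2$, we deduce that for every nonincreasing sequence $b_j\ge0$,

$$(3.3)\qquad \sum_{k<m}b_jf_k\le Cf_m\sum_{i\ge0}b_i .$$

**Proposition 3.3.** *Let $g$ be a gauge, and let $\omega_n=\sup_s\mathcal E(\Phi^nP_s)^{1/2}$. Then*

$$(3.4)\qquad \|\Phi^nP_s\|_{HS}^2\le Cg_n,\qquad \omega_n^2\le\frac{Cg_n}{n+1},\qquad \sum_n\omega_n^2<\infty,$$

$$(3.5)\qquad \mathbb EV\le C\|w\|^2[u]^2g_m,\qquad \mathbb E\langle w,\Pi_mu\rangle^2\le C\|w\|^2[u]^2g_m .$$

**Proof.** Proposition 3.2 and (2.4) give $\|u\otimes u\|_n^2\le C[u]^4g_n$, and in particular $\|P_s\|_n^2\le Cg_n$. With (3.2) this proves the first two estimates in (3.4). We also have $\|P_s-S\|_n^2\le Cn^{-\theta}$. Hence $\omega_n\le\mathcal E(\Phi^nS)^{1/2}+Cn^{-(1+\theta)/2}$, which is square summable by (3.2).

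Again by (3.2), $\mathbb E\langle a_s,e_k\rangle^2=\langle P_s,\Phi^k(u\otimes u)\rangle\le C[u]^2g_k$. Thus $\mathbb EV\le C[u]^2\sum b_jg_k$, and (3.5) follows from (2.2), (2.3) and (3.3). ∎

**Theorem 3.1.** *Assume $(H_\gamma)$ with $\gamma\ge1/2$, and let $D$ vary regularly with index $\alpha$. Then $0\le\alpha\le1/2$. Put*

$$h_n=\frac1{\Gamma(1-\alpha)D(n)} .$$

*(a) If $y\in R(\mathcal K)$, then $h_n^{-1}\mathbb E\|\mathcal KX_n-y\|^2\to\beta\|x_0-\hat x\|^2$.*

*(b) If $y=y_1+y_2$ with $y_1\in R(\mathcal K)$ and $0\ne y_2\in R(\mathcal K)^\perp$, then $\mathbb E\|\mathcal KX_n-y\|^2\sim4\|y_2\|^2nh_n/(1-\alpha)$, which tends to infinity.*

**Proof.** Since $\theta\ge1/2$, Proposition 2.1(a) gives $n^{-\theta}\le n^{-1/2}\le C/D(n)$. Hence $\alpha\le1/2$, and $h$, with $h_0=h_1$, is a gauge. We use this gauge.

By Proposition 3.2(a), with $z=t/(1+t)$,

$$\sum_kz^k\langle S,\Phi^kS\rangle=(1+t)\|S\|_t^2\sim t/D(t),\qquad t\to\infty .$$

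By Proposition 3.1, the coefficients differ from a nonnegative nonincreasing sequence by a geometrically small term. Karamata's Tauberian theorem [4, Corollary 1.7.3] says that if $q_k\ge0$ is monotone and $\sum q_kz^k\sim f(1/(1-z))$, with $f$ regularly varying of index $\kappa>0$, then $q_n\sim f(n)/(n\Gamma(\kappa))$. Thus $\langle S,\Phi^nS\rangle\sim h_n$.

For $u\in H_0$ the right side of Proposition 3.2(b) is $O(1/n)=o(h_n)$. Hence (3.2) gives

$$(3.6)\qquad h_n^{-1}\mathbb E\langle v,\Pi_nu\rangle^2\to\|u\|^2\|v\|^2$$

for $u,v\in H_0$. By (3.5) and density, (3.6) holds for $u\in H_0$ and all $v\in H$. By (2.1) and (3.5),

$$(3.7)\qquad \mathbb E\langle v,\Pi_nu\rangle^2\le C[v]^2\|u\|^2h_n .$$

So (3.6) holds for all $u\in H$ whenever $[v]<\infty$. Since $\|\mathcal Ke_n\|^2=\beta\int\langle a_s,e_n\rangle^2d\mu$, dominated convergence proves (a).

For (b), put $\zeta(s)=y_2(s)/\|K_s\|$. Then $X_n-\hat x=e_n+Z_n$, where $Z_0=0$ and $Z_n=R_{s_n}Z_{n-1}+2\zeta(s_n)a_{s_n}$. Since $\int\zeta a_s\,d\mu=\beta^{-1}\mathcal K^*y_2=0$, each $Z_n$ is centered, and

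$$\mathbb E\,Z_n\otimes Z_n=4\sum_{k<n}\int\zeta(s)^2\,\Phi^kP_s\,d\mu .$$

By (a) and (3.7), $h_k^{-1}\langle S,\Phi^kP_s\rangle\to1$ boundedly. Also $\beta\int\zeta^2d\mu=\|y_2\|^2$. Hence

$$\mathbb E\|\mathcal KZ_n\|^2\sim4\|y_2\|^2\sum_{k<n}h_k\sim4\|y_2\|^2nh_n/(1-\alpha).$$

The remaining part $\mathcal Ke_n-y_2$ of the residual is bounded. ∎

Part (b) shows that the mean square residual of a single particle diverges in a proper least squares problem. From now on $y\in R(\mathcal K)$.

## 4. Higher Moments and the Gaussian Limit Law.

For a fixed test function, the last few terms of (2.2) are comparable with the whole sum, so the central limit theorem does not apply directly. We shall let the last reflections act on the test function instead. This makes the quantity

$$\delta(w)=\sup_{j,s}|\langle T^ja_s,w\rangle|$$

small.

Let $g$ be a gauge of index $\alpha$, let $q\ge2$ satisfy $(q-1)\alpha<1$, and let $[u]\le1$. Constants may depend on $q$. Put

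$$M_k=\sup_{\|v\|\le1}|\langle v,e_k\rangle|_{2q}^2,\qquad \Lambda_m=\max_{k<m}\frac{M_k}{g_k},\qquad L_m(w)=\sum_{k<m}\mathbb E|\xi_k|^{2q}+\mathbb E|V-\mathbb EV|^q .$$

**Proposition 4.1.** *For $\|w\|=1$ we have $L_m(w)\le C(\Lambda_mg_m)^q$. For every $\eta>0$ there are $\delta_0>0$ and $m_0$, independent of $u$, such that $C$ may be replaced by $\eta$ when $\delta(w)\le\delta_0$ and $m\ge m_0$.*

**Proof.** If $2\le\kappa\le q$ and $0\le p_j\le Cg_j/(j+1)$, then

$$(4.1)\qquad \sum_{k<m}M_k^\kappa p_j\le C(\Lambda_mg_m)^\kappa\Big(\sum_ip_i+o(1)\Big),$$

where $o(1)$, as $m\to\infty$, depends only on $g$ and $\kappa$. Indeed, $M_k\le C\Lambda_mg_m$ for $k\ge m/2$. The other terms total at most $C\Lambda_m^\kappa g_mm^{-1}\sum_{k<m}g_k^\kappa$. Since $g_k\to0$ and $(\kappa-1)\alpha<1$,

$$\sum_{k<m}g_k^\kappa=o\Big(\sum_{k<m}g_k^{\kappa-1}\Big)=o(mg_m^{\kappa-1}),$$

which proves (4.1).

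Since $s_{k+1}$ is independent of $e_k$, we have $\mathbb E|\xi_k|^{2q}\le CM_k^qp_j$ with $p_j=b_j\sup_s\langle T^ja_s,w\rangle^2$. These weights are admissible in (4.1), and their sum is at most $C\delta(w)^2$. This disposes of the first part of $L_m(w)$.

For the second part put $G_j=\sum_{i<j}\Phi^{j-1-i}B_i$. When $s_{k+1}$ is revealed, the conditional expectation of $V$ changes by $\langle e_{k+1},G_je_{k+1}\rangle$ minus its conditional mean. By (3.1), this change is the value at $s=s_{k+1}$ of

$$-4\langle a_s,e_k\rangle\langle r_{G_j}(s),e_k\rangle,$$

minus its $\mu$-mean. For fixed $s$, the $L_q$-norm of this product is at most $4M_k\|r_{G_j}(s)\|$. The inequalities of Rosenthal and Minkowski give

$$(4.2)\qquad \mathbb E|V-\mathbb EV|^q\le C\Big(\sum_{k<m}M_k^2\mathcal E(G_j)\Big)^{q/2}+C\sum_{k<m}M_k^q\mathcal E(G_j).$$

In the last sum we used $\|r_{G_j}(s)\|\le\|G_j\|\le\sum b_i\le C$.

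Each $B_i$ is a mixture of the $P_s$ with total mass $b_i$, and $\mathcal E^{1/2}$ is a seminorm. By (3.3) and (3.4),

$$\mathcal E(G_j)^{1/2}\le\sum_{i<j}b_i\omega_{j-1-i}\le C\Big(\frac{g_j}{j+1}\Big)^{1/2}.$$

So the weights $\mathcal E(G_j)$ are admissible in (4.1). Since $b_i\le4\delta(w)^2$, we have $\sum b_i^2\le C\delta(w)^2$. Young's convolution inequality now gives, for every $J\ge0$,

$$\Big(\sum_j\mathcal E(G_j)\Big)^{1/2}\le C\delta(w)\sum_{l<J}\omega_l+C\Big(\sum_{l\ge J}\omega_l^2\Big)^{1/2}.$$

The left side is therefore bounded, and tends to zero with $\delta(w)$. Applying (4.1) to (4.2) completes the proof. ∎

**Proposition 4.2.** *If $g$ is a gauge of index $\alpha$, $q\ge2$ and $(q-1)\alpha<1$, then*

$$|\langle v,\Pi_nu\rangle|_{2q}\le C\|v\|\,[u]\sqrt{g_n}.$$

**Proof.** We may take $\|v\|=1$ and $[u]\le1$. For a unit vector $w$, (2.2), (3.5) and Rosenthal's inequality give

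$$\mathbb E|\langle w,e_m\rangle|^{2q}\le C\big(g_m^q+L_m(w)\big).$$

For $n=m+\ell$ we have

$$(4.3)\qquad \langle v,e_n\rangle=\langle w_m,e_m\rangle,\qquad w_m=R_{s_{m+1}}\cdots R_{s_n}v .$$

Here $w_m$ is independent of $s_1,\dots,s_m$ and has the law of $\Pi_\ell v$.

By Proposition 2.1(a), the set of all $T^ja_s$ is relatively compact. Each of its elements $z$ satisfies $\mathbb E\langle z,\Pi_\ell v\rangle^2\le Cg_\ell$, by (2.1) and (3.5). Passing to finite nets, we obtain

$$(4.4)\qquad \sup_{\|v\|=1}\mathbb E\,\delta(\Pi_\ell v)\to0,\qquad \ell\to\infty .$$

Given $\eta>0$, Proposition 4.1 and (4.4) provide an $\ell$ such that $\mathbb EL_m(w_m)\le2\eta(\Lambda_mg_m)^q$ for $m\ge m_0$. For $n\ge n_0=\max(2\ell,m_0+\ell)$ we have $m\ge n/2$, so $g_m\le Cg_n$ and

$$(M_n/g_n)^q\le C_1+C_1\eta\Lambda_n^q .$$

The constant $C_1$ does not depend on $\eta$ or $\ell$. Choose $\eta=1/(2C_1)$. For $n<n_0$ we have $M_n/g_n\le g_0/g_{n_0}$. By induction, $\Lambda_n$ is bounded independently of $n$ and $u$. ∎

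**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1, let $y\in R(\mathcal K)$, and let $x_0$ be arbitrary.*

*(a) For $v_1,\dots,v_r\in R(\mathcal K^*)$, the variables $h_n^{-1/2}\langle X_n-\hat x,v_i\rangle$ converge jointly in distribution to centered Gaussian variables with covariances $\|x_0-\hat x\|^2\langle v_i,v_l\rangle$.*

*(b) The rescaled residual $h_n^{-1/2}(\mathcal KX_n-y)$ converges in distribution in $L_2[0,1]$ to the centered Gaussian element with covariance operator $\|x_0-\hat x\|^2\mathcal K\mathcal K^*$.*

**Proof.** Take $g=h$ and $q=2$. First let $u\in H_0$ and $v\in H$ be unit vectors, and allow constants to depend on $[u]$.

Fix a unit vector $w$, and consider $h_m^{-1}\mathbb EV$ as $m\to\infty$. By (3.5), (3.6) and dominated convergence, the terms with $j\le m/2$ have a sum tending to $\sum b_j$. The others contribute at most $Cmb_{\lfloor m/2\rfloor}$, which tends to zero because $b_j$ is monotone and summable. The ratio $h_m^{-1}\mathbb EV$ is bounded uniformly in $w$, by (3.5). By (2.3),

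$$0\le\sum b_j-1\le C\langle w,Sw\rangle\le C\delta(w)^2 .$$

The sequence $\|ST^jw\|^2$ is nonincreasing with sum at most $C\langle w,Sw\rangle$. Hence (3.3) and (3.5) give $\mathbb EV'\le C\delta(w)^2h_m$.

Now take $m=n-\ell$ and $w=w_m$ as in (4.3), and adjoin $w_m$ to the initial $\sigma$-field. The preceding estimates, Propositions 4.1 and 4.2, and (4.4) yield

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\Big\{h_n^{-2}\sum_{k<m}\mathbb E\xi_k^4+\mathbb E\big|h_n^{-1}(V-V')-1\big|\Big\}=0 .$$

If $\ell=\ell_n\le n/2$ tends to infinity slowly enough, the expression in braces tends to zero. The term $\langle w,T^mu\rangle$ of (2.2) is geometrically small. By the martingale central limit theorem, $h_n^{-1/2}\langle v,\Pi_nu\rangle$ is asymptotically centered normal with variance $\|u\|^2\|v\|^2$.

By (3.7) and density, this conclusion holds for all $u\in H$ when $[v]<\infty$. Such $v$ form a linear space. It contains $R(\mathcal K^*)=R(S^{1/2})$, because $\|T^nS^{1/2}\|^2\le C/(n+1)$. Taking linear combinations proves (a).

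For (b), expand $\mathcal Ke_n=\sum_j\langle\phi_j,e_n\rangle\mathcal K\phi_j$, where the $\mathcal K\phi_j$ are orthogonal with squared norms $\beta\lambda_j$. Part (a) gives the limit law of each partial sum. By Theorem 3.1(a) and (3.6), the mean square of the rescaled remainder after $d$ terms tends to $\beta\|u\|^2\sum_{j>d}\lambda_j$. This tends to zero as $d\to\infty$, which proves (b). ∎

**Example 4.1.** The kernel $\operatorname{sgn}(s-t)$ satisfies $(H_{1/2})$, with $\beta=1$. The eigenvalues of $S$ are $4/((2j-1)^2\pi^2)$, each taken twice, so $D(n)=2\sqrt n\tanh(2\sqrt n)$. For every $y\in R(\mathcal K)$ and every $x_0$,

$$(4\pi n)^{1/4}(\mathcal KX_n-y)\longrightarrow\|x_0-\hat x\|\,\big(2W(\cdot)-W(1)\big)$$

in distribution in $L_2[0,1]$, where $W$ is standard Brownian motion.

## 5. Recurrence and Almost Sure Convergence.

Put

$$\tau_d=\sum_{j>d}\lambda_j,\qquad \tau_*=\liminf_{d\to\infty}\tau_d^{1/d}\in[0,1].$$

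By Schmidt's approximation theorem, $\beta\tau_d$ is the squared $L_2$-distance from $K$ to the degenerate kernels of rank at most $d$. Our first result on $\tau_*$ needs no continuity.

**Theorem 5.1.** *Let $K$ be any nondegenerate $L_2$ kernel, and let $y\in R(\mathcal K)$.*

*(a) If $\tau_*<1$, there is an $\epsilon>0$, depending only on $\tau_*$, such that almost surely*

$$\limsup_n|\langle X_n-\hat x,x_0-\hat x\rangle|\ge\epsilon\|x_0-\hat x\|^2 .$$

*(b) If $\tau_*=0$, then almost surely $\liminf_n\|X_n-x_0\|=0$.*

**Proof.** We may take $\|u\|=1$. Let $Q_d$ be the orthogonal projection onto the closed span of the $\phi_j$ with $j>d$. In the identity

$$Q_de_{k+1}=TQ_de_k-2Q_d(P_{s_{k+1}}-S)e_k,$$

the last term is conditionally centered and has mean square at most $4\int\|Q_da_s\|^2d\mu=4\tau_d$. Hence

$$\mathbb E\|Q_de_k\|^2\le\|Q_du\|^2+4k\tau_d .$$

Choose $r\in(\tau_*,1)$, put $n=\lfloor r^{-d}\rfloor$, and let $d\to\infty$ through values for which $n\tau_d\to0$. By (2.1), the vectors $z_k=\Pi_k^*u$ satisfy $\max_{k\le n}\mathbb E\|Q_dz_k\|^2\to0$. Moreover,

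$$\langle z_k,z_{k+i}\rangle=\langle R_{s_{k+i}}\cdots R_{s_{k+1}}u,u\rangle .$$

As a sequence in $i$, this has the law of $\langle e_i,u\rangle$.

Suppose that, for some closed interval $A$ and some $J\ge1$, the event that $\langle e_i,u\rangle\in A$ for all $i\ge J$ has probability $p_0>0$. Fix $\epsilon'>0$. Count the multiples $k\le n$ of $J$ for which $\|Q_dz_k\|^2\le\epsilon'$ and $\langle z_k,z_{k+i}\rangle\in A$ for all $i\ge J$. For large $d$, their expected number is at least $p_0n/(2J)$. There consequently exist $M\ge p_0n/(2J)$ unit vectors $z$, each with $\|Q_dz\|^2\le\epsilon'$, whose mutual inner products lie in $A$.

(a) Choose $\kappa>0$ so small that $a=e(1+1/\kappa)$ satisfies $a^\kappa<1/r$. Take $\epsilon=\epsilon'=(18a)^{-1/2}$ and $A=[-\epsilon,\epsilon]$. Projecting and normalizing gives $M$ unit vectors in $\mathbb R^d$ whose mutual inner products have modulus at most $3\epsilon$.

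Let $l=\lceil\kappa d\rceil$. The Gram matrix of their $l$th tensor powers has trace $M$ and rank at most $\binom{d+l-1}{l}\le a^l$. Estimating the sum of the squares of its entries from both sides, as in [19], we find

$$M^2a^{-l}\le M+M^2(3\epsilon)^{2l}\le M+\tfrac12M^2a^{-l}.$$

Thus $M\le2a^l=o(n)$, a contradiction. So $p_0=0$ for every $J$, which proves (a).

(b) Given $\epsilon\in(0,1)$, take $r<(1+4/\epsilon)^{-1}$, $A=[-1,1-\epsilon^2/2]$ and $\epsilon'=\epsilon^2/16$. The projected vectors lie in the unit ball of $\mathbb R^d$ and are at least $\epsilon/2$ apart. Comparison of volumes gives $M\le(1+4/\epsilon)^d=o(n)$, again a contradiction. Hence almost surely $\|e_i-u\|<\epsilon$ infinitely often. ∎

**Theorem 5.2.** *Let $K$ be nondegenerate and satisfy $(H_\gamma)$ for some $\gamma>0$. Let $y\in R(\mathcal K)$ and $x_0\ne\hat x$. If $\tau_d^{1/d}\to1$, then with probability one $X_n\to\hat x$ weakly and $\mathcal KX_n\to y$ uniformly on $[0,1]$. Otherwise, with probability one, neither convergence holds.*

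**Proof.** The $K_s$ form a compact set with dense span in $H$, and $e_n$ is bounded. The two kinds of convergence are therefore equivalent. In view of Theorem 5.1, we need only treat $\tau_*=1$.

*Step 1: a gauge.* For every $d$,

$$D(n)\ge\tfrac12\sum_j\min(1,4n\lambda_j)\ge\tfrac12\min(d,4n\tau_d).$$

For fixed $A$ and $d=\lceil A\log n\rceil$, we have $\tau_d\ge n^{-1/2}$ when $n$ is large. Hence $D(n)/\log n\to\infty$. Choose a positive nonincreasing null sequence $\eta_n$ with $\eta_n\ge(1/D(n)+n^{-\theta})\log(n+2)$ for $n\ge1$. Then

$$g_n=(\log(n+2))^{-2}\max_{k\le n}\eta_k\log(k+2)$$

is a gauge of index zero, and $g_n\log n\to0$.

*Step 2: a uniform moment estimate.* Put $\sigma=\theta/8$ and fix $p>1/\sigma$. Then $p>4$ and $p\gamma/4>1$. Define

$$\|x\|_*=\sup_{j,s}(j+1)^\sigma|\langle T^ja_s,x\rangle|\le C\|x\| .$$

The norm of $T^{n+j}(a_s-a_t)$ is at most a constant times each of $|s-t|^\gamma$, $(j+1)^{-\theta/2}$ and $(n+1)^{-\theta/2}$. Take the geometric mean of these bounds with weights $\frac14,\frac12,\frac14$, and treat $T^{n+j}a_s$ likewise. Since $g$ varies slowly, we get

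$$[T^j(a_s-a_t)]\le C|s-t|^{\gamma/4}(j+1)^{-2\sigma},\qquad [T^ja_s]\le C(j+1)^{-2\sigma}.$$

Kolmogorov's criterion [13, Theorem I.2.1] says that a continuous process with $|Y_0|_p\le A$ and $|Y_s-Y_t|_p\le A|s-t|^\kappa$, where $\kappa p>1$, satisfies $\big|\sup_s|Y_s|\big|_p\le CA$. By Proposition 4.2 and (2.1), it applies to $Y_s=\langle T^ja_s,\Pi_\ell x\rangle$ for $\|x\|\le1$, with $A=C(j+1)^{-2\sigma}\sqrt{g_\ell}$. Summing the $p$th powers with weights $(j+1)^{p\sigma}$ gives

$$(5.1)\qquad \sup_{\|x\|\le1}\mathbb E\|\Pi_\ell x\|_*^p\le Cg_\ell^{p/2}.$$

*Step 3: a good splitting time.* Let $u,v$ be unit vectors and let $0<\epsilon<1$. For large $n$ put $\ell=\lfloor\sqrt n\rfloor$ and $\rho^2=\eta/\log n$, where the constant $\eta>0$ will be chosen below.

The variables $U_k=\|e_k\|_*^p$ are uniformly bounded. For $k\ge\ell$, the Markov property and (5.1) give

$$\bar U_k:=\mathbb E(U_k\mid s_1,\dots,s_{k-\ell})\le Cg_\ell^{p/2}=o(\rho^p).$$

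In each residue class modulo $\ell$, the variables $U_k-\bar U_k$ with $\ell\le k\le n$ are bounded martingale differences, at most $2\sqrt n$ in number. By Freedman's inequality, their sum exceeds $\frac12\rho^p\sqrt n$ with probability at most $2\exp(-c\rho^{2p}\sqrt n)$. The terms $U_k$ with $k<\ell$ total $O(\sqrt n)$.

The same reasoning applies to the vectors $w_n,w_{n-1},\dots,w_0$ of (4.3), which have the joint law of $\Pi_0v,\dots,\Pi_nv$. Hence, outside an event of probability $O(n^{-2})$,

$$(5.2)\qquad \sum_{k\le n}\|e_k\|_*^p\le n\rho^p,\qquad \sum_{m\le n}\|w_m\|_*^p\le n\rho^p .$$

Call $m\in[1,n]$ *good* if

$$(5.3)\qquad \|w_m\|_*\le2\rho\qquad\text{and}\qquad \frac1J\sum_{k=m-J}^{m-1}\|e_k\|_*^p\le(2\rho)^p\quad\text{for }1\le J\le m .$$

Under (5.2), the first condition fails for at most $2^{-p}n$ values of $m$. So does the second, by the one-sided Hardy–Littlewood argument. Namely, take the largest offending $m$ with its interval, then the largest offending index not exceeding $m-J$, and so on. The intervals so obtained are disjoint, so their total length is at most $2^{-p}n$, and this length bounds the number of offending indices. Thus (5.2) implies that some $m\in[n/2,n]$ is good.

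*Step 4: the tail estimate.* Fix $m\in[n/2,n]$, condition on $w_m$, and use (2.2) with $w=w_m$. We always have

$$(5.4)\qquad |\xi_k|\le4(j+1)^{-\sigma}\|w_m\|_*\|e_k\|_* .$$

If $m$ is good, then $\|e_k\|_*\le2\rho(j+1)^{1/p}$, so the right side of (5.4) is at most $16\rho^2$. By Jensen's inequality, the averages of $\|e_k\|_*^2$ over the intervals in (5.3) are at most $4\rho^2$. Since $b_j$ is nonincreasing, summation by parts gives

$$V\le\sum_{k<m}b_j\|e_k\|_*^2\le4\rho^2\sum_jb_j\le C\rho^2 .$$

Replace $\xi_k$ by zero whenever the right side of (5.4) exceeds $16\rho^2$. This condition is predictable, so the new variables are still martingale differences, and they agree with the old ones when $m$ is good. Freedman's inequality yields

$$\mathbb P\Big(m\text{ is good},\ \Big|\sum_{k<m}\xi_k\Big|\ge\epsilon\Big)\le2\exp(-c_1\epsilon^2/\rho^2),$$

where $c_1$ depends only on the kernel. With $\eta=c_1\epsilon^2/3$, the bound is $2n^{-3}$.

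For large $n$ we also have $\|T^mu\|\le\epsilon$ for all $m\ge n/2$. Summing over $m$ and using (4.3), we obtain

$$\mathbb P(|\langle v,e_n\rangle|\ge2\epsilon)=O(n^{-2}).$$

By the Borel–Cantelli lemma, $\langle\phi_i,e_n\rangle\to0$ almost surely for every $i$. Since $e_n$ is bounded, it converges weakly to zero almost surely. ∎

**Example 5.1.** Let $K(s,t)=\sum_{j\in\mathbb Z}\exp(-|j|^\nu)\cos2\pi j(s-t)$, where $\nu>0$. Theorems 3.1 and 4.1 apply for every $\nu$, with $\alpha=0$ and $D(n)\sim2(\frac12\log n)^{1/\nu}$. Almost sure weak convergence from $x_0\ne\hat x$ holds exactly when $\nu<1$. It already fails for the Poisson kernel, $\nu=1$. For $\nu>1$, which includes the heat kernel, $X_n$ almost surely returns arbitrarily close to $x_0$.

**Remark 5.1.** Condition $(H_\gamma)$ cannot simply be omitted from Theorems 4.1 and 5.2. Let $\chi_0,\chi_1,\dots$ be an orthonormal basis, and let $K_s=\chi_0-\chi_j$ for $1/(j+1)<s\le1/j$. Then $S$ is a perturbation of rank at most two of a diagonal operator, and $\lambda_j\sim1/(2j^2)$. So $\tau_*=1$ and $D$ varies regularly. But each $R_s$ merely exchanges $\chi_0$ with some $\chi_j$. If $u=\chi_0$, then $e_n$ is always a basis vector, and it returns to $\chi_0$ infinitely often.

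## 6. Bibliographical Comments.

The continuous family of reflections and the mass density are those of Kammerer and Nashed [10], whose convergence theorem concerns $\mathbb EX_n$. For matrices, the same weights are the sampling probabilities of the randomized Kaczmarz method of Strohmer and Vershynin [17]. Our process is the continuous form of that method with relaxation parameter two.

The closest earlier work is that of Steinerberger [16]. He studied random reflections for an invertible matrix, estimated their averages, and asked about the limiting distribution of the points. Theorem 4.1 answers the corresponding question for the integral equations it covers. Shao [14] treats reflective methods for matrix least squares problems, and Porod [12] treats products of uniformly distributed reflections in finite dimension. Theorem 4.1 is also a dynamical counterpart of the classical Gaussian limit for the coordinates of a point on a large sphere [7], with $\Gamma(1-\alpha)D(n)$ in the role of the dimension. We know of no earlier version of this limit law or of the criterion in Theorem 5.2.

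The process may also be read as stochastic gradient descent at its stability threshold. The Hilbert space rates of Berthier, Bach and Gaillard [2] require a step at most half as large. Velikanov, Kuznedelev and Yarotsky [18] use generating functions and a Tauberian theorem, as we do in Theorem 3.1. They work with an approximate closure of the second moment equations, which is exact for translation-invariant problems, and obtain asymptotics strictly below and strictly above the threshold. The effective dimension is standard in regularization theory [5].

The variational argument of Proposition 3.2 is modeled on the Dirichlet principle for effective resistance [11]. The counting in Theorem 5.1 adapts the Kesten–Spitzer–Whitman argument for the range of a random walk [15] to an inverted orbit in the sense of [1], and combines it with Welch's bound [19].
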